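# Is Brute Force Optimal for Symbolic Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Over a fixed primitive set $\mathcal P$ of maximum arity $a$, symbolic regression (SR) with depth limit $k$ can be solved by enumeration in time $|\mathcal P|^{O(a^k)}\,\mathrm{poly}(n)$. Soubki & Cranmer (2026) proved this bound and asked whether it is optimal. We show that it is, already for squared loss with addition and multiplication as the only operators. With $d$ variables, enumeration then visits $(O(d))^{2^k}$ expressions. Under the Exponential Time Hypothesis (ETH), time $d^{\Omega(2^k)}$ is necessary for every fixed $d\ge 19$. Under the Strong ETH, even the constant in the exponent is right: for every $\gamma>0$ and every sufficiently large fixed $d$, no algorithm runs in time $d^{(1-\gamma)2^k}\mathrm{poly}(n)$. Both bounds extend to every arity, survive the addition of integer constants and integer polynomial operators, and hold when the algorithm may exceed the depth limit exponentially. We also obtain matching bounds for tree size, a doubly exponential bound for one variable, and kernel lower bounds for fixed primitive sets.

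## 1 Introduction

In 1885, Balmer matched four measured wavelengths of hydrogen with a constant multiple of $m^2/(m^2-4)$. He had one variable and ordinary arithmetic to work with. There were no features to select, and the difficulty lay in arranging a few familiar symbols.

Symbolic regression (SR) automates this kind of search. Given data and a set $\mathcal P$ of operators, variables and constants, it looks for a small expression with low loss. Soubki & Cranmer (2026, Theorem 1) show that, for fixed $\mathcal P$, the problem is fixed-parameter tractable in the depth $k$. Their algorithm tries every expression, which takes time $|\mathcal P|^{O(a^k)}\mathrm{poly}(n)$ at maximum arity $a$. All of their lower bounds let $\mathcal P$ grow with the instance, so none applies to this algorithm. Its optimality is the first open problem they list. Can a cleverer method avoid looking at most expressions?

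We show that it cannot in the worst case, assuming the standard hypotheses on satisfiability. Table 1 gives the results for binary operators.

| Problem variant (fixed $\mathcal P$) | Enumeration | Lower bound | Reference |
|---|---|---|---|
| Depth $k$, $d\ge19$ | $(O(d))^{2^k}$ | $d^{\Omega(2^k)}$ (ETH) | Thm. 1 |
| Depth $k$, $d$ large | $(O(d))^{2^k}$ | $d^{(1-\gamma)2^k}$ (SETH) | Thm. 1 |
| Size $s$, $d$ large | $(O(d))^{s/2}$ | $d^{(1-\gamma)s/2}$ (SETH) | Cor. 1 |
| Depth $k$, $\mathcal P=\{+,\times,-1,x\}$ | $2^{O(2^k)}$ | $2^{2^{\Omega(k)}}$ (ETH) | Thm. 2 |
| Depth $k$ versus $2^k/k$, $d$ large | $(O(d))^{2^k}$ | $d^{(1-\gamma)2^k}$ (SETH) | Cor. 2 |
| Kernel size | – | $s^{\Omega(d)}$ unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$ | Thm. 3 |

*Table 1.* Results for squared loss. Unless stated otherwise, $\mathcal P=\{+,\times,x_1,\dots,x_d\}$.

A reduction faces two obstacles. First, it must exclude every unintended expression. We choose data on which each expression evaluates to the Fourier transform of an integer vector, and the loss forces that vector to encode a satisfying assignment. Second, it must spend almost every leaf of the tree on the assignment, although a constant number of variables cannot name the positions being assigned. We build the names recursively from shallow subexpressions that together take an arbitrarily small fraction of the leaves.

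After reviewing related work (§2) and fixing definitions (§3), we count the expressions that enumeration visits (§4) and prove the matching lower bounds (§5). We then turn to approximation (§6) and kernelization (§7), and close with the scope of the results (§8) and open problems (§9).

## 2 Background

**Hardness of Symbolic Regression** Virgolin & Pissis (2022) proved SR NP-hard, and Song et al. (2024) gave another argument. The closest work to ours is Soubki & Cranmer (2026). Besides the enumeration bound, they prove W[1]-hardness and ETH bounds for selecting variables from a growing collection, and they exclude polynomial kernels when $\mathcal P$ is part of the input. Alcock et al. (2020) prove hardness of building an arithmetic expression from a given list of numbers. None of these results gives a lower bound in terms of depth for a fixed primitive set.

**Fitting Boolean Formulas** Recent work classifies empirical risk minimization over all finite Boolean bases (ten Cate, 2026) and proves hardness of learning monotone formulas under randomized ETH (Cavalar et al., 2026). There the number of variables has to grow, since a fixed number of them supports only finitely many functions.

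**Lattices and Algebraic Complexity** Several of our ingredients are borrowed. Forcing integers into $\{0,1\}$ with a target of $1/2$ is standard for lattice problems (Coster et al., 1992; Bennett et al., 2017). Closest-vector problems in lattices with a ring structure were recently shown NP-hard (Liu et al., 2026; Martin, 2026). We do not use those results, since we need the close vector to have an almost perfectly packed formula. Computing to first order in a small parameter comes from border complexity (Bini et al., 1979), where products are known to simulate sums (Kumar, 2020). Classical schemes evaluate a polynomial with $m$ coefficients in depth $\log_2m+O(\sqrt{\log m})$ (Munro & Paterson, 1973), but the second term would cost an unbounded factor in our exponent. Grouping Boolean variables into larger symbols follows Traxler (2008) and Pătraşcu & Williams (2010).

## 3 Preliminaries

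### 3.1 Symbolic Regression

An *expression* over $\mathcal P$ is an ordered tree with functions at its internal nodes and variables or constants at its leaves. A single leaf has depth $0$, and the size of an expression is its number of nodes. We always use the squared loss $\sum_i(f(\mathbf x_i)-y_i)^2$ on rational data.

**Definition 1** (Integer Primitive Set). A finite set $\mathcal P$ is an *integer primitive set of arity $a\ge2$* if:

- it contains the $a$-ary sum and the $a$-ary product;
- each of its functions is a polynomial with integer coefficients in at most $a$ arguments;
- each of its constants, if there are any, is an integer.

It is *multilinear* if all of its functions are. We write $d\ge 1$ for its number of variables and put $\alpha=\lceil\log_2a\rceil$.

**Problem 1** (Depth-SR and Size-SR). Fix $\mathcal P$. Given a dataset, a rational threshold $\varepsilon$ and an integer $k$, Depth-SR asks whether some expression of depth at most $k$ has loss at most $\varepsilon$. Size-SR asks the same for size at most $s$.

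Time is measured in bit operations. The notation $\mathrm{poly}(n)$ means a polynomial in the encoded input length, and its degree may depend on $\mathcal P$.

Every expression over an integer primitive set computes some $f\in\mathbb Z[x_1,\dots,x_d]$. Let $f^+$ be obtained by replacing each coefficient with its absolute value, and define the *height* $\mathrm{ht}(f)=f^+(4,\dots,4)$. Choose an integer $\Delta\ge2$ such that all constants of $\mathcal P$ have absolute value at most $2^\Delta$, and all functions $\pi\in\mathcal P$ satisfy $\pi^+(t,\dots,t)\le t^\Delta$ for $t\ge2$. Since $\mathrm{ht}(\pi(f_1,\dots,f_j))\le\pi^+(\mathrm{ht}(f_1),\dots,\mathrm{ht}(f_j))$, induction gives

$$\mathrm{ht}(f)\le2^{\Delta^{k+1}}\quad\text{for expressions of depth at most }k.\tag{1}$$

If $\mathcal P$ is multilinear, then $\pi^+(t_1,\dots,t_j)\le2^\Delta t_1\cdots t_j$ whenever all $t_i\ge1$. In that case,

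$$\mathrm{ht}(f)\le2^{\Delta s}\quad\text{for expressions of size at most }s.\tag{2}$$

### 3.2 Exponential Time Hypotheses

ETH asserts that, for some $\beta>0$, 3-SAT on $\nu$ variables has no $O(2^{\beta\nu})$ algorithm. The Strong ETH (SETH) asserts that, for every $\beta>0$, there is a $w$ for which $w$-SAT has no $O(2^{(1-\beta)\nu})$ algorithm.

**Theorem** (Sparsification; Impagliazzo et al., 2001; Impagliazzo & Paturi, 2001). *For all $w$ and $\delta>0$ there is a constant $J$ with the following property. A $w$-CNF formula on $\nu$ variables can be rewritten, in time $2^{\delta\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\delta\nu}$ $w$-CNF formulas on the same variables, in each of which every variable occurs in at most $J$ clauses.*

A standard consequence is that ETH is equivalent to its version with the number of clauses in place of $\nu$.

### 3.3 Group Rings

For a finite abelian group $G$, the ring $\mathbb Z[G]$ consists of the sums $F=\sum_gF(g)[g]$ with integer coefficients, multiplied by the rule $[g][g']=[g+g']$. We identify $F$ with its coefficient function and write $1$ for $[0]$. An element is *even* if $F(-g)=F(g)$ for all $g$. The even elements form a subring.

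Each character $\chi$ of $G$ extends to a ring homomorphism $\chi(F)=\sum_gF(g)\chi(g)$, which is real on even elements. Parseval's identity, valid also for real coefficients, states that

$$\sum_\chi|\chi(F)|^2=|G|\sum_gF(g)^2.$$

Applying it in a quotient of $G$ shows that, for $F\in\mathbb Z[G]$, the sum of $|\chi(F)|^2$ over the characters trivial on a given subgroup is an integer.

## 4 What Enumeration Costs

To identify the right constant in the exponent, we count operators and leaves separately. Let $T_k$ be the number of expressions of depth at most $k$.

**Proposition 1** (Cost of Enumeration). *For an integer primitive set of arity $a$ with $o$ functions and $c_0$ constants,*

$$d^{a^k}\le T_k\le\big((o+1)(d+c_0)\big)^{a^k},$$

*and Depth-SR is solvable in time $T_k\,2^{O(k)}\mathrm{poly}(n)$.*

*Proof.* The lower bound counts the labelings of the leaves of a complete tree. For the upper bound, $T_0=d+c_0$ and $T_{k+1}\le T_0+oT_k^a\le(o+1)T_k^a$. Since $a\ge2$, this gives $(o+1)T_{k+1}\le((o+1)T_k)^a$, and the bound follows by induction. Each expression has $2^{O(k)}$ nodes, and bit lengths grow by at most a constant factor per level of evaluation. $\square$

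For a given collection of operators and constants, therefore, $T_k=d^{(1+o(1))a^k}$, where the $o(1)$ term tends to zero as $d$ grows.

## 5 When Enumeration is Optimal

**Theorem 1** (Enumeration is Optimal by Depth). *Fix $a\ge2$.*

1. *Assume ETH. There is a $\lambda>0$, depending only on $a$, such that Depth-SR has no $d^{\lambda a^k}\mathrm{poly}(n)$ algorithm for any integer primitive set of arity $a$ with $d\ge8\alpha+11$ variables.*
2. *Assume SETH. For every $\gamma\in(0,1)$ there is a $d_0$ such that Depth-SR has no $d^{(1-\gamma)a^k}\mathrm{poly}(n)$ algorithm for any integer primitive set of arity $a$ with $d\ge d_0$ variables.*

When $\mathcal P$ consists of the sum, the product and the variables, $|\mathcal P|=d+2$. Part 1 then gives the bound $|\mathcal P|^{\Omega(a^k)}$ and answers the question of Soubki & Cranmer. By Proposition 1, part 2 excludes time $T_k^{1-\gamma}\mathrm{poly}(n)$ for any admissible collection of operators and constants once $d$ is large enough.

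We first design the loss (§5.1) and realize it with rational data (§5.2). We then pack an assignment into a tree (§5.3) and complete the reductions (§5.4).

### 5.1 Encoding Constraints in the Loss

Let $G=\prod_{j=1}^r(H_j\times\Sigma_j)$ be a product of finite abelian groups, with each factor viewed as a subgroup. One should think of $H_j$ as a set of addresses and $\Sigma_j$ as an alphabet. Let $A\subseteq G$ satisfy $A=-A$.

**Definition 2** (Consistency). An element $F\in\mathbb Z[G]$ is *consistent* if its support lies in $A$ and, for some maps $\varphi_j:H_j\to\Sigma_j$,

$$F=\prod_{j=1}^r\ \sum_{z\in H_j}[z+\varphi_j(z)].$$

That is, $F$ is the indicator of the product of the graphs of the $\varphi_j$.

A *test* is a pair $(\chi,y)$ of a character and a real target. We use three kinds.

- **Support:** every character $\chi$, with target $\chi(\mathbf 1_A)/2$.
- **Independence:** for each $j$, every character trivial on $\Sigma_j$ and nontrivial on $H_j$, with target $0$.
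- **Mass:** the trivial character, with target $\prod_j|H_j|$.

There are at most $(r+2)|G|$ tests, and all targets satisfy $|y|\le|G|$. Put

$$Q(F)=\sum_{\text{tests }(\chi,y)}(\chi(F)-y)^2,\qquad\theta=|G||A|/4.$$

**Lemma 1.** *For every even $F\in\mathbb Z[G]$, the number $Q(F)-\theta$ is a nonnegative integer. It is zero exactly when $F$ is consistent.*

*Proof.* By Parseval's identity, the support tests contribute

$$|G|\sum_g\Big(F(g)-\tfrac12\mathbf 1_A(g)\Big)^2=\theta+|G|\sum_gF(g)\big(F(g)-\mathbf 1_A(g)\big).$$

Each term of the last sum is a nonnegative integer. All of them vanish exactly when $F$ is the indicator of a set $\Gamma\subseteq A$.

The independence tests for $j$ contribute the sum of $\chi(F)^2$ over the characters trivial on $\Sigma_j$, minus the sum over those trivial on $H_j\times\Sigma_j$. This is a nonnegative integer. By Fourier inversion on $G/\Sigma_j$, it vanishes exactly when the following holds:

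> $(\ast_j)$ The function obtained by summing $F$ over its $\Sigma_j$ coordinate does not depend on the $H_j$ coordinate.

The mass test contributes the square of the integer $\sum_gF(g)-\prod_j|H_j|$. This proves the first assertion. A consistent $F$ meets all three conditions, so it has $Q(F)=\theta$.

Conversely, suppose $Q(F)=\theta$, so that $F=\mathbf 1_\Gamma$ with $\Gamma\subseteq A$. For $z\in\prod_jH_j$, count the points of $\Gamma$ whose address coordinates are $z$. By $(\ast_j)$, this count does not depend on $z_j$. As this holds for every $j$, the count is constant, and the mass test makes it $1$. Hence $\Gamma$ is the graph of a map $(\varphi_1,\dots,\varphi_r):\prod_jH_j\to\prod_j\Sigma_j$.

Summing over the $\Sigma_j$ coordinate leaves the indicator of the graph of $(\varphi_i)_{i\ne j}$. By $(\ast_j)$, no $\varphi_i$ with $i\ne j$ depends on $z_j$. Thus each $\varphi_i$ depends on $z_i$ alone, and $F$ is consistent. $\square$

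### 5.2 From Characters to Rational Data

Let $u$ be an indeterminate. A *column* is an element $X'+uX''\in\mathbb Z[G][u]$, where $X'$ and $X''$ are even and the absolute values of all their coefficients sum to at most $3$. Each column will become one feature of the dataset.

**Lemma 2.** *Fix $d$, $r$ and an integer $\rho\ge0$. Suppose we are given $G$ and $A$ as above, with the groups presented as products of cyclic groups, together with columns $X_1,\dots,X_d$ and an integer $B$. In time $\mathrm{poly}(|G|,\log B)$ we can compute a rational dataset and a threshold $\varepsilon$ with the following property. A polynomial $f\in\mathbb Z[x_1,\dots,x_d]$ of height at most $B$ has loss at most $\varepsilon$ if and only if*

$$f(X_1,\dots,X_d)\equiv u^\rho F\pmod{u^{\rho+1}}\quad\text{for some consistent }F.$$

*Proof.* **Construction.** Let $M=\max\{B,(r+2)|G|,8\}$ and $\eta=M^{-5}$. For each test $(\chi,y)$, create a data point with features $\chi(X_i')+\eta\chi(X_i'')$ and target $\eta^\rho y$. Round each of these numbers to a rational with error at most $\eta^{\rho+1}$. This requires $O(\log M)$ bits of the cosines of multiples of $2\pi/|G|$, which can be computed within the stated time. Set $\varepsilon=\eta^{2\rho}(\theta+\frac12)$.

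**Correctness.** Write $f(X_1,\dots,X_d)=\sum_iu^iF_i$. Every $F_i$ is even, and the absolute values of all their coefficients sum to at most $f^+(3,\dots,3)\le M$. At the unrounded point for $\chi$, the value of $f$ is $\sum_i\eta^i\chi(F_i)$.

The unrounded features lie in $[-3,3]$, and $\psi(t)=f^+(t,\dots,t)$ is convex for $t\ge0$. Rounding therefore changes the value of $f$ by at most

$$\psi(3+\eta^{\rho+1})-\psi(3)\le\eta^{\rho+1}\psi(4)\le\eta^{\rho+1}M.$$

Call the residual at a data point, divided by $\eta^\rho$, its *scaled residual*.

Suppose first that $F_i=0$ for all $i<\rho$. Each scaled residual is within $3\eta M\le1$ of $\chi(F_\rho)-y$, which has absolute value at most $2M$. There are at most $M$ tests, so the loss divided by $\eta^{2\rho}$ differs from $Q(F_\rho)$ by at most

$$M\cdot3\eta M\cdot5M=15/M^2<1/4.$$

By Lemma 1, the loss is at most $\varepsilon$ exactly when $F_\rho$ is consistent.

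Otherwise, let $i<\rho$ be least with $F_i\ne0$. Parseval's identity gives a character with $|\chi(F_i)|\ge1$. At its support test, the scaled residual has absolute value at least

$$\eta^{i-\rho}(1-\eta M)-\eta M-M-\eta\ \ge\ M^5/2-2M\ >\ M.$$

Since $\theta\le M^2/4$, the loss exceeds $\varepsilon$. $\square$

### 5.3 Packing an Assignment into a Tree

In this subsection, expressions use only the $a$-ary sum and product. Their leaves are columns, among which we always include $0$, $1$ and $-1$. Padding with $0$ or $1$ supplies sums and products of fewer than $a$ arguments. We need two standard facts.

**Kraft's Inequality.** Suppose some expressions have depths at most $k_1,\dots,k_t$, and $\sum_ia^{k_i}\le a^k$ for an integer $k$. Then their sum and their product have expressions of depth at most $k$. To see this, place them from left to right, in order of decreasing depth, at disjoint subtrees of the complete $a$-ary tree, and pad the remaining leaves.

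**Chebyshev Polynomials.** Define $\mathrm{Ch}_1=x$, $\mathrm{Ch}_{2j}=\mathrm{Ch}_j^2-2$ and $\mathrm{Ch}_{2j+1}=\mathrm{Ch}_j\mathrm{Ch}_{j+1}-x$. By induction,

$$\mathrm{Ch}_j([g]+[-g])=[jg]+[-jg].$$

Since $-2$ and $-x$ have depth $1$, the recurrences also give $\mathrm{Ch}_j$ an expression of depth at most $2\lceil\log_2j\rceil$.

**Lemma 3** (Packing). *For every $a\ge2$ and $\delta\in(0,1)$ there is an integer $h^*$ with the following property. Let $h\ge h^*$, let $b\in\{1,a^{h^*}\}$, and let $\Sigma=\mathbb Z_2^\ell$ have $q=2^\ell$ elements. For fixed $q$, we can construct in time $a^{O(h)}$:*

- *an abelian group $H$;*
- *a partition of $H$ into $m\ge(1-\delta)\,b\,a^{h-h^*}$ nonempty sets $O_1,\dots,O_m$, each satisfying $O_p=-O_p$;*
- *at most $4\alpha+bq$ columns in $\mathbb Z[H\times\Sigma][u]$, in addition to $0,1,-1$.*

*For every map $c:[m]\to\Sigma$, some expression of depth at most $h$ in these columns is congruent modulo $u^2$ to $uL_c$, where*

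$$L_c=\sum_{p=1}^m\ \sum_{z\in O_p}[z+c(p)].$$

With $b=a^{h^*}$, a tree with at most $a^h$ leaves holds at least $(1-\delta)a^h$ freely chosen symbols, and the bound on the number of columns does not depend on $h$. The choice $b=1$ loses a constant factor and uses fewer columns.

*Proof.* **Levels.** Put $D=4\alpha$ and $C=40\alpha+2$. Choose an integer $e^*\ge2$ with $(4C+1)2^{-e^*}\le\delta$, and let $h^*=Ce^*$.

Starting from $h$, apply $x\mapsto x-2\lfloor x/C\rfloor$ until the value drops below $h^*$. List the values obtained as $h_0<h_1<\dots<h_\Lambda=h$, and put $e_i=\lfloor h_i/C\rfloor$ for $i\ge1$. Then $\Lambda\ge1$, $h_0<h^*$, and

$$h_i=h_{i-1}+2e_i,\qquad e^*\le e_1\le\dots\le e_\Lambda,\qquad h_{i-1}\ge40\alpha e_i.\tag{3}$$

For $i\ge1$, let $t_i=a^{e_i}$ and $b_i=(t_i-1)^2$. Let $b_0=1$ if $b=1$, and let $b_0=a^{h_0}-a^{\lfloor3h_0/4\rfloor}$ otherwise. In both cases,

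$$b_0\le b\qquad\text{and}\qquad b_0a^{-h_0}\ge(1-2^{-e^*})\,b\,a^{-h^*}.$$

A *position* is a tuple $p=(j_0,\dots,j_\Lambda)$ with $0\le j_i<b_i$. The $h_i$ are distinct, so each value of $e_i$ occurs at most $C$ times, and $\sum_{i\ge1}a^{-e_i}\le2C\,2^{-e^*}$. The number of positions is therefore

$$m=b_0\,a^{h-h_0}\prod_{i\ge1}(1-a^{-e_i})^2\ge(1-2^{-e^*})(1-4C\,2^{-e^*})\,b\,a^{h-h^*}\ge(1-\delta)\,b\,a^{h-h^*}.$$

**Tags.** Assign level $0$ to coordinate $v(0)=0$. Assign level $i\ge1$ to the coordinate $v(i)\in\{1,\dots,D\}$ congruent to $i$ modulo $D$. Put $\omega_i=2b_i-1$.

Let $H$ be the product of $D+1$ cyclic groups, where factor $v$ has generator $\xi_v$ and order $\prod_{i:v(i)=v}\omega_i$. Then $|H|\le2^{\Lambda+1}m\le2^{h+1}a^h$. Let $W_i$ be the product of $\omega_{i'}$ over the levels $i'<i$ with $v(i')=v(i)$. Define the *tags*

$$\sigma_{i,0}=1,\qquad\sigma_{i,j}=[jW_i\xi_{v(i)}]+[-jW_i\xi_{v(i)}]\quad(0<j<b_i),$$

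and put $\tau_p=\prod_i\sigma_{i,j_i}$ for each position $p$.

By balanced mixed-radix notation, every element of $H$ is uniquely of the form $\sum_ij_iW_i\xi_{v(i)}$ with $|j_i|<b_i$. Hence

$$\sum_p\tau_p=\prod_i\sum_{|j|<b_i}[jW_i\xi_{v(i)}]=\sum_{z\in H}[z].$$

Each $\tau_p$ is nonzero and even, with nonnegative integer coefficients. So the $\tau_p$ are the indicators of nonempty symmetric sets $O_p$ that partition $H$.

**Columns.** We use

$$Y_v=[\xi_v]+[-\xi_v]\quad(1\le v\le D),\qquad X_{j,\zeta}=1+u\,\sigma_{0,j}[\zeta]\quad(0\le j<b_0,\ \zeta\in\Sigma).$$

Their coefficients in $u$ are even elements, because $\zeta=-\zeta$ in $\Sigma$. There are at most $D+bq$ of them.

**Depth of the Tags.** For $i\ge1$ and $j>0$, we have $\sigma_{i,j}=\mathrm{Ch}_{jW_i}(Y_{v(i)})$ and $jW_i\le\omega_i\omega_{i-D}\omega_{i-2D}\cdots$. Here and below, only positive indices are included. Also $\lceil\log_2\omega_i\rceil\le1+2\alpha e_i\le\frac52\alpha e_i$. Thus $\sigma_{i,j}$ has an expression of depth at most $5\alpha(e_i+e_{i-D}+e_{i-2D}+\cdots)$.

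By (3), $e_i\le h_{i-1}/(40\alpha)$. Since the $e_i$ are nondecreasing,

$$e_{i-D}+e_{i-2D}+\cdots\le\frac{e_1+\dots+e_{i-1}}D\le\frac{h_{i-1}}{8\alpha}.$$

Consequently, for all $i\ge1$ and all $j$,

$$\operatorname{depth}(\sigma_{i,j})\le\tfrac18h_{i-1}+\tfrac58h_{i-1}=\tfrac34h_{i-1}.\tag{4}$$

**Recursion.** Let $I_i$ be the set of truncated positions $(j_0,\dots,j_i)$. For $c:I_i\to\Sigma$, put

$$L_c=\sum_{(j_0,\dots,j_i)\in I_i}\sigma_{0,j_0}\cdots\sigma_{i,j_i}\,[c(j_0,\dots,j_i)].$$

For $i=\Lambda$, this is the element in the statement. All congruences below are modulo $u^2$. We prove the following by induction on $i$.

> For every $c:I_i\to\Sigma$ and every expression $\tau$ of depth at most $\frac34h_i$, some expression of depth at most $h_i$ is congruent to $\tau\cdot(1+uL_c)$.

For $i=0$, take $\tau\prod_{j<b_0}X_{j,c(j)}$. It has the right value. Kraft's inequality applies because $a^{\lfloor3h_0/4\rfloor}+b_0\le a^{h_0}$.

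For $i\ge1$, let $c_j:I_{i-1}\to\Sigma$ be obtained from $c$ by fixing the last coordinate to $j$. By (4) and the induction hypothesis, there are expressions

$$P_j\equiv\sigma_{i,j}(1+uL_{c_j})\qquad(0\le j<b_i)$$

of depth at most $h_{i-1}$. Divide the $b_i$ indices into $t_i-1$ sets of $t_i-1$ indices each. For each such set $S$, form

$$E_S=1+\sum_{j\in S}P_j+\sum_{j\in S}(-1)\cdot\sigma_{i,j}\ \equiv\ 1+u\sum_{j\in S}\sigma_{i,j}L_{c_j}.$$

This sum has $t_i-1$ terms of depth at most $h_{i-1}$ and $t_i$ terms of depth at most $\frac34h_{i-1}+1$. By (3), $e_i+1\le h_{i-1}/4$, so

$$(t_i-1)a^{h_{i-1}}+t_i\,a^{3h_{i-1}/4+1}\le t_i\,a^{h_{i-1}}=a^{h_i-e_i}.$$

Hence $E_S$ has an expression of depth at most $h_i-e_i$. The depth of $\tau$ is also at most $h_i-e_i$, since $e_i\le h_i/4$. The product $\tau\prod_SE_S$ has $t_i=a^{e_i}$ factors, so it fits in depth $h_i$. Its value is congruent to $\tau\cdot(1+u\sum_j\sigma_{i,j}L_{c_j})=\tau\cdot(1+uL_c)$. This completes the induction.

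Finally, at level $\Lambda$, omit the term $1$ from each $E_S$ and add the resulting expressions instead of multiplying them. The depth is still at most $h$, and the value is congruent to $uL_c$. $\square$

Appendix A illustrates the tags on a small group.

### 5.4 Lower Bounds via ETH and SETH

Both reductions pass through the same constraint satisfaction problem.

**Problem 2** ($r$-Block CSP). We are given an alphabet $\Sigma$, a number $m$ of positions per block, and a set $R_{\mathbf p}\subseteq\Sigma^r$ for every $\mathbf p\in[m]^r$. Decide whether there are maps $c_1,\dots,c_r:[m]\to\Sigma$ with $(c_1(p_1),\dots,c_r(p_r))\in R_{\mathbf p}$ for all $\mathbf p$.

Any constraint involving at most one position from each block can be expressed by imposing it on all tuples that contain those positions. We can also increase $m$ by adding unconstrained positions.

**Proposition 2** (Reduction to SR). *Fix $a,\delta,h^*,b,q$ as in Lemma 3, and integers $r,\kappa$ with $r\le a^\kappa$. Fix an integer primitive set of arity $a$ with*

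$$d\ge3+r(4\alpha+bq).$$

*Let $h\ge h^*$, $k=h+\kappa$ and $B\ge2^{\Delta^{k+1}}$. An $r$-Block CSP instance with alphabet size $q$ and at most*

$$m(h)=\lceil(1-\delta)\,b\,a^{h-h^*}\rceil$$

*positions per block can be converted, in time $\mathrm{poly}(a^k,\log B)$, into a dataset and a threshold $\varepsilon$ such that:*

1. *if the instance has a solution, some expression of depth at most $k$ has loss at most $\varepsilon$;*
2. *if some expression of height at most $B$ has loss at most $\varepsilon$, the instance has a solution.*

*Proof.* **Reduction.** Apply Lemma 3 and pad the instance to the number of positions it provides. For $z\in H$, let $p(z)$ be the position with $z\in O_{p(z)}$. Put $G=(H\times\Sigma)^r$ and

$$A=\big\{(z_1,\zeta_1,\dots,z_r,\zeta_r):(\zeta_1,\dots,\zeta_r)\in R_{(p(z_1),\dots,p(z_r))}\big\}.$$

We have $A=-A$, because $p(-z)=p(z)$ and $-\zeta=\zeta$. Use the columns $0,1,-1$ and one copy of the columns of Lemma 3 in each factor of $G$. Give any remaining variables the column $0$. Apply Lemma 2 with $\rho=r$.

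**Correctness ($\Rightarrow$).** Given a solution, multiply the $r$ expressions that Lemma 3 provides for $c_1,\dots,c_r$, one in each factor of $G$. The product has depth at most $h+\kappa$, so its height is at most $B$ by (1). Its value is congruent to $u^r\prod_jL_{c_j}$ modulo $u^{r+1}$. The element $\prod_jL_{c_j}$ is consistent, with $\varphi_j(z)=c_j(p(z))$. By Lemma 2, the loss is at most $\varepsilon$.

**Correctness ($\Leftarrow$).** Lemma 2 gives maps $\varphi_j$ such that the product of their graphs lies in $A$. Choose one $z_p\in O_p$ for each $p$. By the definition of $A$, the maps $c_j(p)=\varphi_j(z_p)$ form a solution. $\square$

By (1), the choice $B=2^{\Delta^{k+1}}$ makes this a reduction to Depth-SR that runs in time polynomial in $a^k$. We use that choice in the next two proofs.

*Proof of Theorem 1, part 1.* By ETH, there is a $\beta>0$ such that 3-SAT with $\mu$ clauses has no $O(2^{\beta\mu})$ algorithm. Take $\delta=\frac12$, $b=1$, $r=2$ and $\kappa=1$. Let $q=2^\ell$ be the largest power of two with $3+2(4\alpha+q)\le d$. Since $d\ge8\alpha+11$, we have $\ell\ge2$. Maximality gives $d<3+8\alpha+4q$, so $\log_2d=O_a(\ell)$.

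**Reduction.** Take a formula with $\mu$ clauses and at most $3\mu$ variables. Divide each symbol into $\lfloor\ell/2\rfloor\ge\ell/3$ fields of two bits. The first block has one field per variable, whose first bit is its truth value. The second block has one field per clause. We require each clause field to name one of the literals of that clause. For each occurrence of a literal in a clause, we also require the literal to be true if the clause field names it.

Each constraint involves at most one position from each block. The instance has a solution exactly when the formula is satisfiable, and it needs at most $9\mu/\ell+1$ positions per block.

**Parameter Bound.** Apply Proposition 2 with the least admissible $h$. Then $a^k=O_a(\mu/\ell+1)$, so

$$a^k\log_2d\le K_a(\mu+\ell)$$

for a constant $K_a$ depending only on $a$. Put $\lambda=\beta/(2K_a)$. For a fixed primitive set, $\ell$ is constant. A $d^{\lambda a^k}\mathrm{poly}(n)$ algorithm would therefore decide the formula in time $2^{\beta\mu/2}\mathrm{poly}(\mu)$, a contradiction. $\square$

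*Proof of Theorem 1, part 2.* Suppose that, for some $\gamma\in(0,1)$, there are integer primitive sets of arity $a$ with arbitrarily large $d$ that admit $d^{(1-\gamma)a^k}\mathrm{poly}(n)$ algorithms. Fix a clause width $w$. We solve $w$-SAT in time $2^{(1-\gamma/(2a))\nu}\mathrm{poly}(\nu)$. The saving does not depend on $w$, so this contradicts SETH.

**Constants.** Put $\delta=\gamma/8$ and $b=a^{h^*}$, so that $m(h)\ge(1-\delta)a^h$. Let $J$ be the sparsification constant for $w$ and $\delta$. Choose $r=a^\kappa\ge wJ/\delta$, and put $K=3+r(4\alpha+b)$.

For $d\ge2K$, let $q=2^\ell$ be the largest power of two with $Kq\le d$. Then $d\ge3+r(4\alpha+bq)$ and $\ell>\log_2d-\log_2(2K)$. Fix one of the assumed primitive sets with $d$ so large that $\ell\ge(1-\delta)\log_2d$. None of these choices depends on the input formula.

**Reduction.** Put $\nu_k=\lfloor(1-2\delta)\ell a^k\rfloor$. Given a formula on $\nu$ variables, choose the largest $k$ with $\nu_k\le\nu$. Then $\nu_k>\nu/a-1$. We may assume $\nu$ is large enough that $h=k-\kappa\ge h^*$.

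Try all assignments to the first $\nu-\nu_k$ variables. Sparsify each restricted formula into at most $2^{\delta\nu_k}$ formulas.

In a sparsified formula, each variable shares a clause with fewer than $wJ$ others. Greedy coloring divides the variables into $wJ$ classes, none of which contains two variables of the same clause. Cut each class into as few pieces of at most $\ell\,m(h)$ variables as possible. The total number of pieces is at most

$$\frac{\nu_k}{\ell\,m(h)}+wJ\le\frac{1-2\delta}{1-\delta}\,r+\delta r\le r.$$

Store each piece in its own block, with up to $\ell$ truth values at each position. Every clause now involves at most one position from each block. We obtain an equivalent $r$-Block CSP instance, to which we apply Proposition 2 and the assumed algorithm.

**Running Time.** Our choices give

$$a^k\log_2d\le\frac{\nu_k+1}{(1-\delta)(1-2\delta)}\le\frac{\nu_k+1}{1-3\delta}.$$

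Since $(1-\gamma)/(1-3\delta)\le1-\gamma+3\delta$, each call takes time $2^{(1-\gamma+3\delta)\nu_k}\mathrm{poly}(\nu)$. Up to polynomial factors, the total time is

$$2^{\nu-\nu_k}\cdot2^{\delta\nu_k}\cdot2^{(1-\gamma+3\delta)\nu_k}=2^{\nu-\gamma\nu_k/2}=O\big(2^{(1-\gamma/(2a))\nu}\big).\qquad\square$$

### 5.5 Lower Bounds for Tree Size

An expression of size at most $s$ has at most $((a-1)s+1)/a$ leaves. Ignoring the labels of the leaves, there are at most $(o+2)^s$ such expressions, as one sees from prefix notation. For given operators and constants, enumeration thus solves Size-SR in time $(O(d))^{(1-1/a)s}\mathrm{poly}(n)$. This exponent is optimal too.

**Corollary 1** (Enumeration is Optimal by Size). *For multilinear integer primitive sets, both parts of Theorem 1 hold for Size-SR with $(1-1/a)s$ in place of $a^k$.*

*Proof.* In Proposition 2, put $s=(a^{k+1}-1)/(a-1)$ and $B=\max\{2^{\Delta^{k+1}},2^{\Delta s}\}$. Expressions of depth at most $k$ have size at most $s$. By (2), expressions of size at most $s$ have height at most $B$. We thus have a reduction to Size-SR that runs in time polynomial in $a^k$. Since $(1-1/a)s<a^k$, both running time calculations apply. $\square$

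### 5.6 A Single Variable

With one variable we lose the tight exponent, but the dependence on depth remains doubly exponential.

**Theorem 2** (One Variable Suffices). *Let $\mathcal P$ be an integer primitive set that can express the constants $0$, $1$ and $-1$, such as $\{+,\times,-1,x\}$. Then Depth-SR is NP-hard. Under ETH, it has no $2^{2^{k/7}}\mathrm{poly}(n)$ algorithm.*

*Proof.* **Reduction.** As in the proof of Theorem 1, part 1, turn a 3-CNF formula with $\mu$ clauses into a 2-Block CSP instance with alphabet $\{0,1,2,3\}$ and $m=O(\mu)$.

Let $H_1$ and $H_2$ be cyclic groups whose orders are the least powers of $3$ and of $5$, respectively, that exceed $2m$. Let $\Sigma_1=\mathbb Z_7$ and $\Sigma_2=\mathbb Z_{11}$. Then $G$ is cyclic of odd order $O(m^2)$. Let $\xi$ be a generator. View $[m]$ inside each $H_j$ and the alphabet inside each $\Sigma_j$. Put

$$V=\{(p_1,\zeta_1,p_2,\zeta_2)\in G:p_1,p_2\in[m],\ (\zeta_1,\zeta_2)\notin R_{(p_1,p_2)}\}$$

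and $A=G\setminus(V\cup-V)$. Give one variable the column $X=[\xi]+[-\xi]$, and any others the column $0$. Apply Lemma 2 with $\rho=0$ and $B=2^{\Delta^{k+1}}$, where $k$ is specified next.

**Correctness ($\Rightarrow$).** Extend a solution to maps $\varphi_j:H_j\to\Sigma_j$ by setting $\varphi_j(\pm p)=\pm c_j(p)$ for $p\in[m]$, and $\varphi_j=0$ elsewhere. This is well defined because $|H_j|>2m$. The product of the two graphs is symmetric and avoids $V$, so it lies in $A$.

The indicator of this product is $1$ plus fewer than $|G|/2$ terms $\mathrm{Ch}_j(X)$ with $1\le j<|G|/2$. It therefore has an expression over $\mathcal P$ of depth at most

$$k=3\lceil\log_2|G|\rceil+O(1)\le6\log_2\mu+O(1),$$

where the constant pays for expressing $0$, $1$ and $-1$. By Lemma 2, this expression has loss at most $\varepsilon$.

**Correctness ($\Leftarrow$).** An expression of depth at most $k$ and loss at most $\varepsilon$ yields a consistent element. Its support avoids $V$, so restricting its maps $\varphi_j$ to $[m]$ gives a solution.

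The reduction is deterministic and runs in polynomial time. Since $2^{k/7}=O(\mu^{6/7})$, the ETH bound follows. $\square$

## 6 Approximation Hardness

A user may accept an expression deeper than the best one if it can be found faster. Even an exponential allowance does not help.

**Corollary 2** (Relaxing the Depth). *Both parts of Theorem 1 hold for the problem of distinguishing the following cases:*

- *some expression of depth at most $k$ has loss at most $\varepsilon$;*
- *no expression of depth at most $\lceil a^k/k\rceil$ has loss at most $\varepsilon$.*

*Proof.* Put $k'=\lceil a^k/k\rceil\ge k$ and use $B=2^{\Delta^{k'+1}}$ in Proposition 2. By (1), instances without a solution fall into the second case. The running time and output length of the reduction become $2^{O(a^k/k)}$. For a fixed primitive set, any polynomial in this quantity is $2^{o(\mu)}$ in the ETH proof and $2^{o(\nu)}$ in the SETH proof. Both contradictions remain. $\square$

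## 7 Kernelization Lower Bounds

A *kernel* for Size-SR is a polynomial-time map to an equivalent instance whose bit length is bounded in terms of $s$. Soubki & Cranmer (2026, Remark 4) observe that some fixed polynomial languages with squared loss have polynomial kernels. We show that the degree of that polynomial must grow at least linearly with $d$, using the following result.

**Theorem** (Dell & van Melkebeek, 2014). *Let $r\ge3$ and $\gamma>0$. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, no polynomial-time reduction maps $r$-SAT on $\nu$ variables to instances of any language with $O(\nu^{r-\gamma})$ bits.*

**Theorem 3** (Kernel Size for Fixed Primitives). *Fix a multilinear integer primitive set with $r=\lfloor(d-3)/(4\alpha+2)\rfloor\ge3$, and let $\gamma>0$. Then Size-SR has no kernel with $O(s^{r-\gamma})$ bits unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

*Proof.* Given an $r$-CNF formula, put a copy of its $\nu$ variables in each of $r$ blocks, with $q=2$. Require the copies of each variable to agree. Impose each clause by reading its $j$th literal from block $j$. This gives an equivalent $r$-Block CSP instance.

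Apply Proposition 2 with $\delta=\frac12$, $b=1$ and the least admissible $\kappa$ and $h$. Choose $s$ and $B$ as in Corollary 1. The reduction takes polynomial time and has $s=O(a^k)=O(\nu)$. Composing it with the kernel would compress $r$-SAT to $O(\nu^{r-\gamma})$ bits. $\square$

## 8 Discussion

Soubki & Cranmer identify the selection of variables as a source of hardness in SR. Theorem 1 shows that arranging a fixed collection of symbols is another, and that in the worst case it costs about as much as trying every arrangement.

### 8.1 Practical Implications

Exact methods such as exhaustive SR (Bartlett et al., 2024) gain speed by removing duplicate expressions, and one can add pruning or reuse of subexpressions. Over an integer primitive set with enough variables, SETH says that no combination of such methods reduces the worst-case cost from $T_k$ to $T_k^{0.99}$. A stronger guarantee has to assume something about the data or weaken what is promised about the loss.

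### 8.2 Limitations

**Primitives** The soundness argument uses integrality. It does not cover primitive sets that contain division, transcendental functions, or non-integer or fitted constants.

**Noise and Precision** The instances have a positive threshold, so they do not address exact interpolation. Their entries have $2^{O(k)}$ bits, which is polynomial in the size of a complete tree of depth $k$. Corollary 2 uses longer entries.

**Number of Variables** For binary operators, the tight ETH bound starts at $19$ variables. The SETH bound needs a much larger constant, which depends on $\gamma$.

## 9 Conclusion

For fixed integer primitive sets with enough variables, the doubly exponential cost of depth-bounded SR is inherent. ETH determines the exponent up to a constant factor, and SETH determines that factor as the number of variables grows. Sums, products and squared loss are enough for both conclusions.

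**Open Problems**

- **One variable:** Does $\{+,\times,-1,x\}$ require time $2^{\Omega(2^k)}$?
- **Richer primitives:** Does Theorem 1 survive the addition of division?
- **Exact fits:** What is the optimal exponent when $\varepsilon=0$?

## A Packing Example

This example shows the algebra of Lemma 3 and ignores its depth parameters. Take two levels with two tags each, and for simplicity place both in the single group $H=\mathbb Z_9$. The nontrivial tags are $\sigma_{0,1}=[1]+[-1]$ and $\sigma_{1,1}=[3]+[-3]$.

| Position $p=(j_0,j_1)$ | $\tau_p$ | $O_p$ |
|:---:|:---:|:---:|
| $(0,0)$ | $1$ | $\{0\}$ |
| $(1,0)$ | $\sigma_{0,1}$ | $\{\pm1\}$ |
| $(0,1)$ | $\sigma_{1,1}$ | $\{\pm3\}$ |
| $(1,1)$ | $\sigma_{0,1}\sigma_{1,1}$ | $\{\pm2,\pm4\}$ |

The four sets partition $\mathbb Z_9$. For any assignment $c$ of symbols to these positions, the columns $X_{j,\zeta}=1+u\sigma_{0,j}[\zeta]$ satisfy

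$$\big(X_{0,c(0,0)}X_{1,c(1,0)}-1\big)+\big(\sigma_{1,1}X_{0,c(0,1)}X_{1,c(1,1)}-\sigma_{1,1}\big)\equiv uL_c\pmod{u^2}.$$

Each symbol occupies one leaf. Both halves draw on the same columns, and the tag $\sigma_{1,1}$ moves the second half to new addresses. In the full construction, each tag is shared by a subtree much larger than the tag itself, which is why the total overhead is small.
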